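# A short proof of the structure of most violated Chvátal-Gomory cuts for knapsack sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a binary knapsack constraint with integer capacity and $n$ positive integer weights $a_j\le a_{MAX}$, and a fractional point of its linear relaxation. Maggiorano, Gualandi, Avella and Mele proved that some most violated rank-1 Chvátal-Gomory cut has two properties: *i*) the multiplier of the constraint is a fraction $p/a_i$; *ii*) the multipliers of the bounds are obtained from binary knapsack problems. We give a short, self-contained proof of this theorem, based on minimizing one piecewise linear function of one variable. We also lower the cost of exact separation from $O(n^3a_{MAX}^2)$ to $O(n^2a_{MAX}^2)$ arithmetic operations.

## 1 Introduction

Cutting planes are a main ingredient of mixed-integer programming solvers, and many of them are generated from one row of the model at a time. When the variables are binary, such a row defines a knapsack set, for which several families of cuts and separation routines are available [8]. Rank-1 Chvátal-Gomory (CG) cuts [2] form a natural family. Their separation is NP-hard for general polyhedra [5], where it can be approached by solving a mixed-integer program [6].

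For a knapsack set with $n$ items and capacity $b$, pseudopolynomial time suffices. Park and Lee [11] work with a fixed-charge knapsack set and confine the multiplier of the knapsack constraint to a finite set. According to [10], on whose account of that work we rely, their procedure takes $O(n^3b^3)$ operations. Lee [9] derived a heuristic from the same decomposition. Maggiorano, Gualandi, Avella and Mele [10] removed the fixed-charge reformulation. They showed that the multipliers $p/a_i$ suffice, and that the other multipliers are then determined by binary knapsack problems. This gave an exact algorithm with complexity $O(n^3a_{MAX}^2)$.

Most of the work in [10] goes into the first of these two statements. The multipliers are put in a normal form, described by the set of coefficients that are rounded up. The main multiplier is then moved to the adjacent candidate on its left or on its right, depending on a sign. In each of the two cases the index set is corrected and both sides of the cut are recomputed. A further argument treats the endpoint $1$.

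**Our contribution.** In Section 2 we reprove Theorems 2 and 3 of [10], keeping their numbers. We fix the *integer coefficients* of an optimal cut and look for the multipliers that derive them with the smallest right-hand side. This amounts to minimizing a piecewise linear function on $[0,1]$, and a minimizer at a breakpoint or endpoint yields both the fraction $p/a_i$ and the normal form (Theorem 2). No case distinction or index set is needed. The knapsack formulation (Theorem 3) then follows by substitution, using the same formula for the violation as in [10]. In Section 3 we evaluate that formula by a recursion on residues, which saves a factor $n$ in the complexity bound (Theorem 4).

The tools are classical. The breakpoint argument is the dual form of Dantzig's solution of the continuous knapsack problem [4]; Weninger [12, Lemma 1] recently used it in a similar way for knapsack interdiction. Deriving a CG cut from a basic dual solution is standard in the study of the elementary closure [1, 3], and dynamic programming over residues goes back to Gomory [7]. What we add is their application to this theorem. None of the cited results is assumed in the proofs.

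## 2 Chvátal-Gomory Cuts from a Knapsack Constraint

Let $N=\{1,\dots,n\}$, let $a_1,\dots,a_n$ be positive integers, and let $b\in\mathbb Z$. We are given a point $\bar x$ of
$$KP=\Big\{x\in[0,1]^n:\ \sum_{j\in N}a_jx_j\le b\Big\}.$$
A nonnegative vector of multipliers $u=(u_0,u_1,\dots,u_n)$ defines the rank-1 CG inequality
$$\sum_{j\in N}\lfloor u_0a_j+u_j\rfloor x_j\le\Big\lfloor u_0b+\sum_{j\in N}u_j\Big\rfloor. \tag{1}$$
Let $z(u)$ be its violation at $\bar x$, that is, the left-hand side minus the right-hand side. The separation problem is
$$z^*=\max\{z(u):\ 0\le u_0<1,\ \ 0\le u_j<1\ \ \forall j\in N\}. \tag{2}$$
The maximum exists because $z$ takes finitely many values on this set. We write $\operatorname{fr}(y)=y-\lfloor y\rfloor$, componentwise for vectors.

As usual [6, 10], the integral components of $\bar x$ can be eliminated. Let $J_0$, $J_1$ and $J$ be the sets of indices with $\bar x_j=0$, $\bar x_j=1$ and $0<\bar x_j<1$, and let $b'=b-\sum_{j\in J_1}a_j$. Moving the integer terms indexed by $J_1$ inside the last floor gives
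$$z(u)=\sum_{j\in J}\lfloor u_0a_j+u_j\rfloor\bar x_j-\Big\lfloor u_0b'+\sum_{j\in J}u_j+\sum_{j\in J_0}u_j+\sum_{j\in J_1}\operatorname{fr}(u_0a_j+u_j)\Big\rfloor .$$
The last two sums are nonnegative, and they vanish if
$$u_j=0\quad(j\in J_0),\qquad u_j=\operatorname{fr}(-u_0a_j)\quad(j\in J_1). \tag{3}$$
Thus (3) is always an optimal choice. What remains is problem (2) for the items in $J$ and the capacity $b'$, where $\sum_{j\in J}a_j\bar x_j\le b'$. If $J=\emptyset$, then $z^*=0$ and there is no cut. **From now on we assume $J\neq\emptyset$, keep only the items in $J$, and write $b$ for $b'$**, as in [10, Appendix B].

We first recall the textbook reason why the upper bounds in (2) are harmless [3].

**Proposition 1.** *Every $u\ge0$ satisfies $z(u)\le z(\operatorname{fr}(u))\le z^*$. The first inequality is strict if $u_j\ge1$ for some $j\in J$.*

*Proof.* Passing from $u$ to $\operatorname{fr}(u)$ lowers the $j$-th coefficient of (1) by $\lfloor u_0\rfloor a_j+\lfloor u_j\rfloor$ and the right-hand side by $\lfloor u_0\rfloor b+\sum_{j\in J}\lfloor u_j\rfloor$. Hence
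$$z(\operatorname{fr}(u))-z(u)=\lfloor u_0\rfloor\Big(b-\sum_{j\in J}a_j\bar x_j\Big)+\sum_{j\in J}\lfloor u_j\rfloor(1-\bar x_j).$$
All terms are nonnegative, each $1-\bar x_j$ is positive, and $\operatorname{fr}(u)$ is feasible for (2). □

The next proof is the core of the paper.

**Theorem 2.** *Problem (2) has an optimal solution $u^*$ with $u_0^*=p/a_i$ for some $i\in J$ and some integer $0\le p<a_i$. Moreover, $u^*$ can be chosen so that, for every $j\in J$, either $u_j^*=0$ or $u_0^*a_j+u_j^*\in\mathbb Z$.*

*Proof.* Let $u$ be optimal and put $c_j=\lfloor u_0a_j+u_j\rfloor$. For $t\in[0,1]$ define multipliers $v(t)$ and their unrounded right-hand side $\varphi(t)$ by
$$v_0(t)=t,\qquad v_j(t)=\max\{0,\,c_j-ta_j\},\qquad \varphi(t)=tb+\sum_{j\in J}v_j(t).$$
The function $\varphi$ is continuous and piecewise linear, so it has a minimizer $t^*$ that is $0$, $1$, or a breakpoint $c_i/a_i$. Any such point is an integer multiple of $1/a_i$ for some $i\in J$.

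The cut defined by $v(t^*)$ has coefficients at least $c_j$, because $t^*a_j+v_j(t^*)\ge c_j$. Its right-hand side is at most that of $u$, because $v_j(u_0)\le u_j$ and therefore
$$\varphi(t^*)\le\varphi(u_0)\le u_0b+\sum_{j\in J}u_j .$$
As $\bar x\ge0$, we get $z(v(t^*))\ge z(u)$. By Proposition 1, $u^*=\operatorname{fr}(v(t^*))$ is optimal, and $u_0^*=\operatorname{fr}(t^*)$ has the required form. Finally, for each $j$ either $v_j(t^*)=0$ or $t^*a_j+v_j(t^*)=c_j\in\mathbb Z$, and this alternative survives taking fractional parts. □

Once $u_0$ is chosen, one binary decision is left for each item. For $i\in J$ and an integer $0\le p<a_i$, set
$$\beta=pb\bmod a_i,\qquad \alpha_j=a_i-(pa_j\bmod a_i)\quad(j\in J),\qquad K=\Big\lfloor\Big(\beta+\sum_{j\in J}\alpha_j\Big)\Big/a_i\Big\rfloor .$$
For $k=0,\dots,K$, let $w^k$ be an optimal solution of the binary knapsack problem
$$\max\Big\{\sum_{j\in J}\bar x_jw_j:\ \sum_{j\in J}\alpha_jw_j\le(k+1)a_i-1-\beta,\ \ w\in\{0,1\}^J\Big\}, \tag{4}$$
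which is feasible since $\beta<a_i$. Let $k^*$ maximize $\sum_{j\in J}\bar x_jw_j^k-k$, and put $w^*=w^{k^*}$. Ties may be broken arbitrarily.

**Theorem 3.** *For some $i\in J$ and some integer $0\le p<a_i$, the multipliers*
$$u_0^*=p/a_i,\qquad u_j^*=w_j^*\,\alpha_j/a_i\quad(j\in J)$$
*form an optimal solution of (2).*

*Proof.* Take $i$ and $p$ from Theorem 2. For $w\in\{0,1\}^J$, let $u(w)$ have components $u_0=p/a_i$ and $u_j=w_j\alpha_j/a_i$. By definition,
$$\frac{pa_j}{a_i}+\frac{\alpha_j}{a_i}=\Big\lfloor\frac{pa_j}{a_i}\Big\rfloor+1,\qquad \frac{pb}{a_i}=\Big\lfloor\frac{pb}{a_i}\Big\rfloor+\frac{\beta}{a_i}.$$
The first identity shows that the solution of Theorem 2 is one of the vectors $u(w)$. Substituting both identities in (1) gives
$$z(u(w))=F+\bar x\cdot w-\kappa(w), \tag{5}$$
where
$$F=\sum_{j\in J}\Big\lfloor\frac{pa_j}{a_i}\Big\rfloor\bar x_j-\Big\lfloor\frac{pb}{a_i}\Big\rfloor,\qquad \kappa(w)=\Big\lfloor\frac{\beta+\alpha\cdot w}{a_i}\Big\rfloor\in\{0,\dots,K\}.$$
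The constraint of (4) says precisely that $\kappa(w)\le k$. So for any $w$, taking $k=\kappa(w)$,
$$\bar x\cdot w-\kappa(w)\ \le\ \bar x\cdot w^k-k\ \le\ \bar x\cdot w^*-k^*\ \le\ \bar x\cdot w^*-\kappa(w^*).$$
Thus $w^*$ maximizes (5), and $z(u(w^*))\ge z^*$. By Proposition 1, equality holds and $u_j(w^*)<1$ for all $j\in J$. Hence $u(w^*)$ is feasible and optimal for (2). □

## 3 Computational Complexity

The algorithm of [10] solves the problems (4) with a dynamic programming table whose capacity is of order $|J|a_i$. Maximizing (5) directly requires only $a_i$ states per item. Let $a_{MAX}=\max_{j\in J}a_j$. We count arithmetic operations, including comparisons and integer divisions.

**Theorem 4.** *An optimal solution of (2) can be computed with $O\big(n+|J|\sum_{i\in J}a_i^2\big)$ operations, and hence with $O(n^2a_{MAX}^2)$ operations.*

*Proof.* Formula (5) holds for every pair $(i,p)$. By Proposition 1 and Theorem 3, its maximum over all $i$, $p$ and $w$ is $z^*$, and any maximizer gives a feasible vector $u(w)$.

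Fix $(i,p)$ and number the items so that $J=\{1,\dots,m\}$. For $0\le\ell\le m$ and $r\in\mathbb Z$, let
$$G_\ell(r)=\max_{w\in\{0,1\}^\ell}\ \Big(\sum_{j\le\ell}\bar x_jw_j-\Big\lfloor\Big(r+\sum_{j\le\ell}\alpha_jw_j\Big)\Big/a_i\Big\rfloor\Big).$$
The maximum of (5) over $w$ is $F+G_m(\beta)$. We have $G_0(r)=0$ for $0\le r<a_i$, and the definition gives
$$G_\ell(r)=\max\{G_{\ell-1}(r),\ \bar x_\ell+G_{\ell-1}(r+\alpha_\ell)\}\quad(\ell\ge1),\qquad G_\ell(r+a_i)=G_\ell(r)-1. \tag{6}$$
By the second identity, only the entries with $0\le r<a_i$ need to be stored. Filling this table and backtracking to a maximizer $w$ takes $O(ma_i)$ operations. There are $a_i$ values of $p$ for each $i\in J$. Eliminating the integral components and restoring their multipliers by (3) takes $O(n)$ further operations. □

Algorithm 1 summarizes the procedure.

**Algorithm 1** Exact separation by residues

```
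Require: weights a_j and values x̄_j for j in J = {1,...,m}, reduced capacity b
Ensure:  an optimal solution u* of (2) and its value z*
z* = -∞
for i in J, and p = 0,...,a_i - 1 do
    compute β, α_1,...,α_m and F
    G_0(r) = 0 for r = 0,...,a_i - 1
    for l = 1,...,m, and r = 0,...,a_i - 1 do
        s = r + α_l
        G_l(r) = max{ G_{l-1}(r),  x̄_l + G_{l-1}(s mod a_i) - ⌊s/a_i⌋ }
    if F + G_m(β) > z* then
        z* = F + G_m(β)
        recover w by backtracking from G_m(β)
        u*_0 = p/a_i,  u*_j = w_j α_j / a_i for j in J
complete u* on the integral components by (3)
```

## 4 Concluding remarks

The structure theorem of [10] rests on one fact: for fixed cut coefficients, the best multiplier of the knapsack constraint can be found at a breakpoint or endpoint of a piecewise linear function. The form of the remaining multipliers comes with it, and the knapsack subproblems express the rounding of the right-hand side.

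The improvement in Theorem 4 concerns the worst-case operation count, and we have not run experiments. A natural next step is to test whether the smaller table also speeds up separation on the Generalized Assignment instances used in [9, 10].

## References

[1] Bockmayr, A., and Eisenbrand, F. Cutting planes and the elementary closure in fixed dimension. *Mathematics of Operations Research 26*, 2 (2001), 304–312.

[2] Chvátal, V. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics 4*, 4 (1973), 305–337.

[3] Conforti, M., Cornuéjols, G., and Zambelli, G. *Integer Programming*. Springer, 2014.

[4] Dantzig, G. B. Discrete-variable extremum problems. *Operations Research 5*, 2 (1957), 266–288.

[5] Eisenbrand, F. On the membership problem for the elementary closure of a polyhedron. *Combinatorica 19* (1999), 297–300.

[6] Fischetti, M., and Lodi, A. Optimizing over the first Chvátal closure. *Mathematical Programming 110*, 1 (2007), 3–20.

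[7] Gomory, R. E. On the relation between integer and noninteger solutions to linear programs. *Proceedings of the National Academy of Sciences 53*, 2 (1965), 260–265.

[8] Kaparis, K., and Letchford, A. N. Separation algorithms for 0-1 knapsack polytopes. *Mathematical Programming 124* (2010), 69–91.

[9] Lee, K.-S. Separation heuristic for the rank-1 Chvátal-Gomory inequalities for the binary knapsack problem. *Journal of Korean Institute of Industrial Engineers 38*, 2 (2012), 74–79.

[10] Maggiorano, G., Gualandi, S., Avella, P., and Mele, M. Enhancing the separation of rank-1 Chvátal-Gomory cuts from knapsack sets. Preprint, Optimization Online, April 2026.

[11] Park, K.-C., and Lee, K.-S. On the separation of the rank-1 Chvatal-Gomory inequalities for the fixed-charge 0-1 knapsack problem. *Journal of the Korean Operations Research and Management Science Society 36*, 2 (2011), 43–50.

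[12] Weninger, N. A simple $(2+\epsilon)$-approximation for knapsack interdiction. Preprint, arXiv:2604.21877, 2026.
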